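\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}

\begin{document}
\title{Worst-case rate regions of blind spectral coordination in one-sided near-far DSL channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the near-far spectrum management problem with one-sided crosstalk, total power limits and interference treated as noise. For its two-band version, Laufer, Leshem and Messer estimated the rate regions of fixed margin iterative water-filling (FM-IWF) and of dynamic frequency division multiplexing (DFDM). We give both regions exactly. We then determine how much of the centralized region can be guaranteed when the strong user knows nothing about the weak one. In the two-band model an explicit back-off rule guarantees the fraction $e/(e+1)$ at every SNR. As the SNR grows this is the best possible fraction, while DFDM guarantees $1/2$ and FM-IWF guarantees $0$. If the strong user must keep a fraction $r$ of its capacity, the three corresponding guarantees for the weak user are $1/(1+\ln\frac1{1-r})$, $1-r$ and $0$. We also treat any number of divisible bands and an arbitrary strong channel, assuming that the weak user's normalized noise and crosstalk do not decrease with frequency. If DFDM would vacate a fraction $\phi$ of the spectrum, a single transmit spectrum gives every such weak user at least $1/(2\ln(1/\phi)+7)$ of its centralized rate. The coefficient $2$ is optimal as $\phi\to0$.
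\end{abstract}

\section{Introduction}
When a short digital subscriber line (DSL) shares a binder with a long one, its crosstalk can remove most of the long line's rate. A spectrum management center that knows all the channels can select the best pair of spectra by optimal spectrum management (OSM) \cite{osb}. Without a center, the modem on the short line must decide alone where to reduce its power spectral density (PSD), and by how much. It cannot observe the damage that it causes.

The classical distributed method is iterative water-filling \cite{yu}. In its fixed margin form (FM-IWF) a modem spends the least power that supports its target rate. Laufer, Leshem and Messer \cite{llm} compared it with dynamic frequency division multiplexing (DFDM), in which the strong user vacates as much of the low spectrum as its target permits. Their main theorems \cite[Section IV]{llm} estimate the two rate regions in a two-band model. The FM-IWF estimate assumes the bandwidth limited regime and leaves a factor of four in the interference power. The comparison with OSM is experimental, and it shows that neither method is always the better one.

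Later work has treated several related questions. Equilibria under rate constraints were analyzed in \cite{pang}, and competitive and bargaining solutions are surveyed in \cite{lz}. The structure and complexity of the centralized optimum were studied in \cite{ept,luo,shen,zp}. Autonomous spectrum balancing \cite{asb} is the closest algorithm to ours. It protects a reference line, which is chosen to resemble a typical victim. Incomplete channel knowledge has also been modeled by Bayesian games \cite{noam} and by local views of the network \cite{als,aas}. We are not aware of an earlier result that determines the best guarantee relative to OSM when nothing is known about the victim's parameters.

In this paper we determine that guarantee for the model of \cite{llm} in the limit of high SNR. The rules that attain it are explicit, and their guarantees hold at every SNR. FM-IWF makes a shallow reduction over a wide band, and DFDM makes a complete reduction over a narrow band. Each suits one kind of victim. We divide the spare rate of the strong user equally among all the intermediate widths, on a logarithmic scale. If the strong user needs a fraction $r$ of its capacity, the worst-case loss factor of the weak user then falls from the $1/(1-r)$ of DFDM to $1+\ln\frac1{1-r}$. A logarithmic loss factor remains possible on frequency selective channels, provided that the victim's channel deteriorates with frequency.

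Two ideas are borrowed. Measuring a distributed scheme by the worst-case fraction of the centralized performance follows the normalized sum-capacity of \cite{aas}. Hedging over scales with density proportional to $1/u$, and the resulting ratios of the form $1/(1+\ln(\cdot))$, are familiar from booking and pricing without demand information \cite{bq,em}. Our contribution is the construction of such a hedge for rates and power limits, together with matching converses.

Section II defines the game and proves three lemmas on water-filling. Section III treats the two-band problem and contains the main result, Theorem \ref{main}. Section IV gives the coordination algorithm for frequency selective channels. Three proofs are deferred to the appendices.

\section{The one-sided Gaussian interference game}
The spectrum is normalized to $[0,1]$, rates are in nats, and $|E|$ is the Lebesgue measure of $E$. A PSD is a measurable function from $[0,1]$ to $[0,\infty)$. In particular a band may be subdivided, as it is by DFDM. Signalling is Gaussian and interference is treated as noise. As in the theorems of \cite{llm}, crosstalk from the weak user into the strong user is neglected.

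The strong user has a power limit $S>0$ and a normalized noise $n(f)$, which is a positive step function. A PSD $y$ is \emph{admissible} if $\int y\le S$. Its rate is
\[
R_2(y)=\int_0^1\ln(1+y/n)\,df .
\]
The largest such rate, $C$, is attained by water-filling: $y_0=(L_0-n)^+$ with $\int y_0=S$. For a target $0<R<C$, let $\Y(R)$ be the set of admissible PSDs with $R_2(y)\ge R$. We call these PSDs \emph{feasible}, and we call $r=R/C$ the \emph{load}.

A weak user, or \emph{victim}, uses an interval $[0,w]$ with $0<w\le1$ and has power $p>0$. Its noise $\sigma(f)$ and crosstalk gain $b(f)$, both normalized by its direct gain, are positive step functions. Put $\nu_y=\sigma+by$. The rate of its best response to $y$ and its centralized rate are
\[
V(y)=\max_{x\ge0,\ \int x\le p}\ \int_0^w\ln(1+x/\nu_y)\,df,
\qquad V^*(R)=\sup_{y\in\Y(R)}V(y).
\]
The curve $(V^*(R),R)$ bounds the OSM rate region.

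\begin{definition}
A \emph{blind rule} assigns to every target $R$ a PSD $y_R\in\Y(R)$ that does not depend on the victim. Fix a class of victims. The \emph{efficiency} of the rule at $R$ is the infimum of $V(y_R)/V^*(R)$ over the class. Its \emph{region factor} is the supremum of the numbers $\kappa\in(0,1]$ such that
\[
V(y_{\kappa R})\ge\kappa V^*(R)\quad\text{for every victim and every }R\in(0,C),
\]
and is $0$ if there is no such number.
\end{definition}

Thus efficiency charges the whole loss to the weak user, while the region factor scales both rates.

For $L>0$ and $s\in(0,\infty]$ define
\[
G_L(s)=\int_s^\infty\Big(\frac1t-\frac1L\Big)^+dt .
\]
This equals $\ln(L/s)-1+s/L$ for $s\le L$ and vanishes for $s\ge L$. It is nonnegative, nonincreasing and convex. Integrating $1/t-1/L$ from $n$ to $n+y$ gives
\begin{equation}\label{basic}
\ln(1+y/n)\le y/L+G_L(n)-G_L(n+y),
\end{equation}
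with equality when $0\le y\le(L-n)^+$. Set
\[
D(L)=S/L+\int_0^1G_L(n)\,df,\qquad \Delta(L)=D(L)-R .
\]
By (\ref{basic}), $D(L)\ge C$, so $\Delta(L)>0$. The first lemma is the usual duality for water-filling under a mask.

\begin{lemma}\label{mask}
(a) If $y\in\Y(R)$, then $\int G_L(n+y)\le\Delta(L)$ for all $L>0$.

(b) Let a measurable mask $M:[0,1]\to[0,\infty]$ satisfy $\int G_L(n+M)\le\Delta(L)$ for all $L\ge L_0$. Then water-filling under $M$ gives a PSD $y\in\Y(R)$ with $y\le M$.
\end{lemma}
\begin{IEEEproof}
Part (a) is the integral of (\ref{basic}). For (b) put $y^L=\min\{M,(L-n)^+\}$, for which (\ref{basic}) is an equality. The power of $y^L$ is continuous in $L$, is at most $S$ at $L_0$, and tends to $\int M$. If $\int M>S$, choose $L\ge L_0$ with $\int y^L=S$. Then $R_2(y^L)=D(L)-\int G_L(n+M)\ge R$. If $\int M\le S$, take $y=M$. Then $R_2(M)\ge R_2(y^L)\ge R-S/L$ for all $L\ge L_0$, so $R_2(M)\ge R$.
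\end{IEEEproof}

\begin{lemma}\label{compare}
Let $0<c\le1$, and let the PSDs $y,y'$ satisfy
\[
|\{f\le w:\nu_y\le t/c\}|\ \ge\ c\,|\{f\le w:\nu_{y'}\le t\}|\qquad\text{for all }t>0 .
\]
Then $V(y)\ge cV(y')$.
\end{lemma}
\begin{IEEEproof}
Applying (\ref{basic}) to the victim, with equality at its water level, gives
\begin{equation}\label{dual}
V(y)=\min_{L>0}\Big\{p/L+\int_0^wG_L(\nu_y)\,df\Big\}.
\end{equation}
We have $G_L(\nu_y)=G_{cL}(c\nu_y)$. By Fubini's theorem,
\[
\int_0^wG_L(\nu)\,df=\int_0^\infty(1/t-1/L)^+\,|\{f\le w:\nu\le t\}|\,dt .
\]
Hence, for every $L$,
\[
\frac pL+\int_0^wG_L(\nu_y)\ \ge\ c\Big(\frac p{cL}+\int_0^wG_{cL}(\nu_{y'})\Big)\ \ge\ cV(y').
\]
\end{IEEEproof}

Call a victim \emph{flat} if $\sigma\equiv1$ and $b$ is constant. Write $F_y(w,\theta)=|\{f\le w:y(f)\le\theta\}|$. For a flat victim, Lemma \ref{compare} shows that
\begin{equation}\label{flat}
F_y(w,\theta/c)\ge cF_{y'}(w,\theta)\ \text{ for all }\theta\ge0
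\quad\Longrightarrow\quad V(y)\ge cV(y').
\end{equation}
Our converses use an approximate reversal of this implication.

\begin{lemma}\label{test}
Let $a,\theta>0$ and $0<c\le1$. Consider the flat victim on $[0,w]$ with $b=1/\theta$ and $p=we^a$. If $V(y)\ge cV(y')$, then
\[
F_y(w,e^a\theta)\ge cF_{y'}(w,\theta)-3w/a .
\]
\end{lemma}
\begin{IEEEproof}
Where $y'\le\theta$ we have $\nu_{y'}\le2$. Using $x=e^a$ there gives $V(y')\ge aF_{y'}(w,\theta)-w$.

Now put $F=F_y(w,e^a\theta)\le w\le p$. By concavity, the set where $y\le e^a\theta$ contributes to $V(y)$ at most
\[
F\ln(1+p/F)\le aF+F\ln(2w/F)\le aF+w ,
\]
and it contributes nothing if $F=0$. Elsewhere $\nu_y\ge e^a$, so the remaining contribution is at most $pe^{-a}=w$. Thus $V(y)\le aF+2w$, and the lemma follows.
\end{IEEEproof}

Finally, let $\phi=\phi(R)$ be the largest $u$ such that some feasible PSD vanishes on $[0,u]$. This is the cutoff frequency of DFDM. The maximum is attained, since by Lemma \ref{mask} the condition on $u$ is that $\int_0^uG_L(n)\le\Delta(L)$ for all $L\ge L_0$. Because $0<R<C$, we have $0<\phi<1$.

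\section{The two-band near-far problem}
In \cite{llm} the bands have widths $W_1$ and $W_2$, and both users have power $P$. The weak user has gain $\alpha$ and crosstalk $\beta$ in the first band and cannot use the second. The noise densities of the weak and strong users are $N_1$ and $N_2$. With $W=W_1+W_2$, this is our game with $n\equiv1$, a flat victim, and
\[
S=\frac P{N_2W},\qquad w=\frac{W_1}W,\qquad p=\frac{\alpha P}{N_1W},\qquad b=\frac{\beta N_2}{N_1}.
\]
Throughout this section $n\equiv1$, so $C=\ln(1+S)$, and the class of victims consists of all flat ones. A blind rule knows $S$ and $R$, but not $w$, $p$ or $b$.

\begin{theorem}\label{main}
In the two-band problem, each entry of the following table is a lower bound for every $S>0$. It is also the exact limit as $S\to\infty$, with $r\in(0,1)$ fixed in the first column.
\[
\begin{array}{l|c|c}
 &\text{efficiency at load }r&\text{region factor}\\ \hline
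\text{FM-IWF}&0&0\\
\text{DFDM}&1-r&1/2\\
\text{best over all blind rules}&1\big/\big(1+\ln\frac1{1-r}\big)&e/(e+1)
\end{array}
\]
Moreover, the best efficiency that a blind rule can guarantee at all loads simultaneously is $(1+o(1))/\ln\ln S$ as $S\to\infty$.
\end{theorem}

For example, at load $0.9$ the limiting efficiency rises from $0.1$ for DFDM to about $0.30$. The three optimal guarantees are attained by different tunings of one construction. We first compute the two known regions, then give the construction, and then prove the converse.

\subsection{Exact rate regions of FM-IWF and DFDM}
\begin{claim}\label{exact}
For all $S>0$ and $0<R<C$, the weak user's rate under FM-IWF is
\begin{equation}\label{iwf}
w\ln\Big(1+\frac{p}{w\,(1+b(e^R-1))}\Big).
\end{equation}
The DFDM cutoff is the unique root of $(1-\phi)\ln(1+\frac S{1-\phi})=R$, and
\begin{equation}\label{phi}
1-r\le\phi\le1-r+1/C .
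\end{equation}
With $q=bS/(1-\phi)$, the weak user's rate under DFDM is
\[
\begin{cases}
w\ln(1+p/w),&w\le\phi,\\
\phi\ln(1+p/\phi),&w>\phi,\ p\le\phi q,\\
w\ln\big(1+\frac{p+(w-\phi)q}{w}\big)-(w-\phi)\ln(1+q),&w>\phi,\ p>\phi q.
\end{cases}
\]
\end{claim}
\begin{IEEEproof}
By Jensen's inequality the feasible PSD of least power is the constant $e^R-1$. This gives (\ref{iwf}). The largest rate of the strong user on a set of measure $\lambda$ is $\lambda\ln(1+S/\lambda)$. This is strictly increasing in $\lambda$ and lies between $\lambda C$ and $\lambda C+\lambda\ln(1/\lambda)\le\lambda C+1$. The assertions about $\phi$ follow. Under DFDM the victim sees noise $1$ below $\phi$ and $1+q$ above it. Water-filling gives the three cases.
\end{IEEEproof}

In bits per second, with $R_2$ the strong user's target, (\ref{iwf}) reads
\[
R_1=W_1\log_2\Big(1+\frac{\alpha P}{W_1[N_1+\beta N_2(2^{R_2/W}-1)]}\Big).
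\]
This elementary formula also corrects the estimate printed in \cite{llm}. There the two sides are interchanged, and the whole transmitted power of the strong user is counted in the first band.

\subsection{Harmonic back-off}
Fix $R$. For $0<u<1$ let $g(u)$ be the least $\theta\in[0,S]$ such that
\begin{equation}\label{floor}
u\ln(1+\theta)+(1-u)\ln\Big(1+\frac{S-u\theta}{1-u}\Big)\ge R .
\end{equation}
It exists because the left side is continuous and equals $C$ at $\theta=S$.

\begin{claim}\label{gclaim}
(i) The mean of any $y\in\Y(R)$ over a set of measure $u$ is at least $g(u)$.

(ii) The function $g$ is nondecreasing, and it vanishes exactly on $(0,\phi]$.

(iii) For all $L>0$ we have $G_L(1+g(u))\le\Delta(L)/\max\{u,\phi\}$.
\end{claim}
\begin{IEEEproof}
Let $\theta$ be the mean in (i). If $\theta\ge S$ there is nothing to prove. Otherwise Jensen's inequality, on the set and on its complement, gives (\ref{floor}).

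The two-level PSD in (\ref{floor}) with $\theta=g(u)$ is feasible. Applying (i) to subsets of its first part shows that $g$ is nondecreasing. Putting $\theta=0$ in (\ref{floor}) identifies the zeros of $g$. Lemma \ref{mask}(a) for the same PSD gives $uG_L(1+g(u))\le\Delta(L)$. This is (iii) for $u\ge\phi$. For $u<\phi$ use $g(u)=g(\phi)$.
\end{IEEEproof}

For $0<c<1$ define the \emph{harmonic back-off} PSD
\begin{equation}\label{H}
H_c(f)=\begin{cases}
g(f/c),&0<f<c,\\[2pt]
\big(S-c\int_0^1g\big)/(1-c),&c\le f\le1 .
\end{cases}
\end{equation}
The name refers to the factor $1/u$ in (iii). This PSD has power $S$ and depends only on $S$, $R$ and $c$. Its upper level is at least $S$, and $g\le S$. So it is the result of water-filling under the mask that equals $g(f/c)$ below $c$ and is infinite above $c$.

\begin{theorem}\label{achieve}
For all $S>0$, $0<R<C$, $0<c<1$ and every flat victim,
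\begin{equation}\label{sandwich}
V(H_c)\ge cV(g)\ge cV^*(R).
\end{equation}
The strong user's rate satisfies the following.

(a) If $c=1/(1+\ln(1/\phi))$, then $R_2(H_c)\ge R$.

(b) If $c=e/(e+1)$, then $R_2(H_c)\ge cR$.
\end{theorem}
\begin{IEEEproof}
Let $y\in\Y(R)$, $\theta\ge0$ and $m=F_y(w,\theta)\le w$. By Claim \ref{gclaim}(i), $g(u)\le\theta$ for every $u<m$. So $F_g(w,\theta)\ge m$, and (\ref{flat}) gives $V(g)\ge V(y)$. The map $f\mapsto cf$ shows that $F_{H_c}(w,\theta)\ge cF_g(w,\theta)$. A second use of (\ref{flat}) proves (\ref{sandwich}).

The integral in Lemma \ref{mask}(b) for our mask is $c\int_0^1G_L(1+g(u))\,du$. By Claim \ref{gclaim}(iii) it is at most
\[
c\,\Delta(L)\int_0^1\frac{du}{\max\{u,\phi\}}=c\,\Delta(L)\big(1+\ln(1/\phi)\big).
\]
This proves (a).

For (b), fix $L$ and put $d=\Delta/D\in(0,1)$, omitting the argument $L$. Since $G_L(1+g)\le G_L(1)\le D$, the same integral is at most
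\[
cD\int_0^1\min\{1,d/u\}\,du=c\Delta+cD\,d\ln(1/d)\le c(D-R)+cD/e=D-cR .
\]
Lemma \ref{mask}(b), applied with the target $cR$, proves (b).
\end{IEEEproof}

The guarantee in (a) tends to zero as the load tends to one. This can be avoided by omitting the shallow part of the mask, as we show in Appendix A.

\begin{claim}\label{uniform}
For $S\ge100$ some blind rule has efficiency at least $1/\max\{16,\,1+\ln\ln(1+2S)\}$ at every load.
\end{claim}

\subsection{The converse}
\begin{theorem}\label{converse}
Let $R=(1-\delta)C$ with $0<\delta<1$, and let $0<c\le1$. Suppose that an admissible $y$ satisfies $V(y)\ge cV^*(R)$ for every flat victim with $b\le1$. Then for every $a>0$,
\begin{equation}\label{trade}
\frac{R_2(y)}C\le1-\Big(c-\frac3a\Big)\,\delta\Big(1+\ln\frac1\delta\Big)+\frac{a+2}C .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $\Phi(s)=|\{f:y(f)\le e^{sC}\}|$. For $0\le s<1$ let $m(s)=\min\{1,\delta/(1-s)\}$. Let $y'$ equal $e^{sC}-1$ on $[0,m(s)]$ and $S$ elsewhere. It is admissible, and its rate is $C(1-m(s)(1-s))\ge R$. Lemma \ref{test} with $w=m(s)$ and $\theta=e^{sC}$ gives
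\begin{equation}\label{level}
\Phi(s+a/C)\ge(c-3/a)\,m(s).
\end{equation}
We have $\int_0^1m=\delta(1+\ln(1/\delta))$ and $0\le\Phi\le1$. Therefore
\[
\int_0^1\Phi(s)\,ds\ge(c-3/a)\,\delta\big(1+\ln(1/\delta)\big)-a/C .
\]
On the other hand, $\ln(1+y)\le\ln2+\min\{\ln^+y,C\}+ye^{-C}$. Integrating over $f$ yields $R_2(y)\le2+C(1-\int_0^1\Phi)$, and (\ref{trade}) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
\emph{The best blind rules.} The efficiency bound follows from Theorem \ref{achieve}(a) and (\ref{phi}). For the region factor put $\kappa=e/(e+1)$. At a target $R'<\kappa C$ use the PSD $H_\kappa$ built for $R=R'/\kappa$. At other targets use any feasible PSD. Theorem \ref{achieve}(b) shows that this is a blind rule with region factor at least $\kappa$.

For the upper bounds take $a=\sqrt C$ in (\ref{trade}). A rule of efficiency $c$ has $R_2(y_R)/C\ge1-\delta$, so $c\le1/(1+\ln(1/\delta))+o(1)$. If $\kappa$ satisfies the condition that defines the region factor, take $\delta=1/e$ and $y=y_{\kappa R}$. Then
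\[
\kappa(1-1/e)\le1-2\kappa/e+o(1),
\]
so $\kappa\le e/(e+1)+o(1)$.

For the last assertion of the theorem take $\delta=(\ln C)^3/C$ and $a=(\ln C)^2$. Then (\ref{trade}) gives $(c-3/a)(1+\ln(1/\delta))\le1+o(1)$. Hence $c\le(1+o(1))/\ln C$, which matches Claim \ref{uniform}.

\emph{DFDM.} Its PSD $y$ has $F_y(w,\theta)\ge\min\{\phi,w\}\ge\phi w$. By (\ref{flat}), $V(y)\ge\phi V(0)$, where $V(0)$ is the rate without interference. We have $\phi\ge1-r$, and $\phi\ge1/2$ at every target below $C/2$. This gives both lower bounds.

Conversely, fix $r$ and suppose that DFDM at load $r'$ gives every flat victim at least $cV^*(rC)$. Use (\ref{level}) with $s=r$ and $a=\sqrt C$, so that $m(s)=1$. Above $\phi$ the PSD is at least $S$, which exceeds $e^{rC+\sqrt C}$ for large $S$. Thus
\[
c-3/\sqrt C\le\phi\le1-r'+1/C .
\]
The choice $r'=r$ gives the limiting efficiency. The choice $r'=\kappa r$, $c=\kappa$ gives $\kappa\le1/(1+r)+o(1)$, and $r$ may be taken arbitrarily close to $1$.

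\emph{FM-IWF.} At any positive target, (\ref{iwf}) tends to zero as $b\to\infty$. Meanwhile $V^*(R)\ge\phi V(0)$, which is positive and independent of $b$. So both entries are zero for every $S$.
\end{IEEEproof}

The victims used above to bound the best blind rules have $b\le1$ and $p/S\to0$. For $N_1=N_2$ this means $\beta\le1$ and $\alpha\ll1$, as expected of a weak line.

A small reverse crosstalk has a small effect on Theorem \ref{achieve}. If it has normalized PSD $i(f)$, then $\ln(1+\frac y{1+i})\ge\ln(1+y)-\ln(1+i)$. So the strong user loses at most $\ln(1+\int i)$, while the centralized region can only shrink.

\section{A coordination algorithm for frequency selective channels}
Divide the spectrum into consecutive bands $I_1,\dots,I_K$, which are known to the strong user. Let $n$ take an arbitrary positive value $n_k$ on $I_k$. Call a victim \emph{ordered} if $w$ is a band edge and if $\sigma$ and $b$ are constant on each band and nondecreasing on $[0,w]$.

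This is the usual near-far situation. Suppose that the noise is white and that the attenuation per unit length increases with frequency. Then $\sigma$ increases. In the standard far-end crosstalk model, $b$ is proportional to $f^2$ times the gain of the crosstalk path divided by the gain of the victim's loop. It therefore increases whenever the cable is uniform and that path is no longer than the loop.

Write $\Lambda=\ln(1/\phi)$. The algorithm combines four feasible PSDs. The first two are the water-filling PSD $y_0$ and a DFDM PSD $y_1$, which vanishes on $[0,\phi]$.

\emph{The graded PSD $y_2$.} For $\phi\le u\le1$ let $\vartheta(u)$ be the least $\theta\in(0,\infty]$ such that
\begin{equation}\label{theta}
uG_L(\theta)\le\Delta(L)\qquad\text{for all }L\ge L_0 .
\end{equation}
The least value exists because $G_L$ is continuous, $G_L(0+)=\infty$ and $G_L(\infty)=0$. It is nondecreasing in $u$. Note that $(1-\phi)/\Lambda\le1$. Let $M(f)=\vartheta(\phi+\Lambda f)$ for $f\le(1-\phi)/\Lambda$, and let $M=\infty$ elsewhere. For $L\ge L_0$,
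\[
\int G_L(n+M)\le\Delta(L)\int_0^{(1-\phi)/\Lambda}\frac{df}{\phi+\Lambda f}=\Delta(L).
\]
Lemma \ref{mask}(b) provides a feasible $y_2\le M$.

\emph{The notched PSD $y_3$.} Let $\Z$ consist of the vectors $z$ with $0\le z_k\le|I_k|$ and
\[
\sum_kz_kG_L(n_k)\le\Delta(L)\qquad\text{for all }L\ge L_0 .
\]
This set is compact and convex, and it contains $0$. By Lemma \ref{mask}(b), for each $z\in\Z$ some feasible PSD vanishes on a part of $I_k$ of measure $z_k$, for every $k$.

Let $\mu_j=\max_{z\in\Z}(z_1+\dots+z_j)$, attained at $z^{(j)}$. Put $m_0=\phi$ and $m_j=\max\{\phi,\mu_j\}$, so that $\phi=m_0\le\dots\le m_K\le1$. Define
\begin{equation}\label{zstar}
z^*=\frac1\Lambda\sum_{j=1}^K\Big(1-\frac{m_{j-1}}{m_j}\Big)z^{(j)} .
\end{equation}
The coefficients are nonnegative, and their sum is at most $\Lambda^{-1}\sum_j\ln(m_j/m_{j-1})\le1$. So $z^*\in\Z$. Let $y_3$ be a corresponding feasible PSD. Whenever the $i$th coefficient is nonzero we have $\mu_i=m_i$. Hence
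\begin{equation}\label{prefix}
z_1^*+\dots+z_j^*\ \ge\ \frac1\Lambda\sum_{i\le j}(m_i-m_{i-1})=\frac{(\mu_j-\phi)^+}\Lambda .
\end{equation}

\begin{table}[htbp]
\centering
\caption{Blind coordination on a frequency selective channel}\label{alg}
\begin{tabular}{|p{0.88\textwidth}|}
\hline
1. From $n$, $S$ and $R$ compute $y_0,y_1,y_2,y_3$. Put $\xi=(\Lambda+1)/(\Lambda+3)$.\\
2. Set $(\pi_0,\pi_1,\pi_2,\pi_3)=(1,\ 1+1/\xi,\ 1+\Lambda,\ \Lambda/\xi)/(2\Lambda+6)$. These weights sum to $1$.\\
3. Split every band $I_k$ into four intervals of relative widths $\pi_0,\dots,\pi_3$.\\
4. On interval $i$ transmit the restriction of $y_i$ to $I_k$, compressed in frequency to fit and unchanged in level.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{selective}
For every $K$, every positive $n_1,\dots,n_K$, every $S>0$ and every $0<R<C$, the PSD $\bar y$ of Table \ref{alg} is feasible. For every ordered victim it satisfies
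\[
V(\bar y)\ge\frac{V^*(R)}{2\ln(1/\phi)+7}.
\]
\end{theorem}

\begin{theorem}\label{sharp}
There is a sequence of band plans, nondecreasing noises $n$ and targets, with $S=1$ and $\phi\to0$, along which every feasible PSD has efficiency at most
\[
\frac1{2\ln(1/\phi)-O(\ln\ln(1/\phi))} .
\]
This holds even against the ordered victims that are flat.
\end{theorem}

The proofs are in Appendices B and C. For comparison, the guarantee of DFDM in terms of its cutoff is $\phi$. Indeed, for an ordered victim the set $\{f\le w:\sigma\le t\}$ is an initial interval, so Lemma \ref{compare} gives DFDM at least $\phi V(0)$. The proof of Theorem \ref{main} shows that this is asymptotically tight already for one flat band. Theorem \ref{selective} improves on it for all $\phi\le1/12$, and turns the loss factor $1/\phi$ into a logarithm. The modem knows $\phi$, so it can choose the better guarantee.

Some restriction on the victim is necessary. Take $n\equiv1$ and $K\ge1/\phi$ equal bands. By Claim \ref{gclaim}, a feasible PSD vanishes on at most a fraction $\phi$ of some band. Consider a victim that can use only this band. A center could vacate the band entirely. Letting $b\to\infty$ in (\ref{dual}), and then $p\to\infty$, shows that no blind rule has efficiency above $\phi$ against such victims.

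\section{Conclusions}
For the two-band model of \cite{llm} we have given the exact regions of FM-IWF and DFDM, and the best worst-case performance of any blind rule at high SNR. Harmonic back-off secures $e/(e+1)$ of the centralized region at every SNR. For ordered victims on frequency selective channels, the worst-case loss factor is $(2+o(1))\ln(1/\phi)$ as $\phi\to0$.

These are worst-case guarantees for one-sided crosstalk. On a particular binder FM-IWF or DFDM may perform better than our rules, which we have not tested on measured channels. The exact optimal efficiency at finite SNR, and the case of substantial crosstalk in both directions, are not settled here.

\section*{Appendix A: Proof of Claim \ref{uniform}}
Put $Q=\ln(1+2S)>2$ and $c=1/\max\{16,1+\ln Q\}$. If $\phi\ge1/Q$, Theorem \ref{achieve}(a) suffices. Otherwise $\phi<1/2$, and we set $U=Q\phi\in(\phi,1)$.

Use the mask that equals $g(f/c)$ for $f<cU$ and is infinite elsewhere. By Claim \ref{gclaim}(iii), its integral in Lemma \ref{mask}(b) is at most $c\Delta(L)(1+\ln Q)\le\Delta(L)$. So water-filling under it gives a feasible $y$. The unmasked set has measure at least $1/2$ and carries the highest level of $y$. Hence $y\le2S$ everywhere.

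Take $L=1+S/(1-\phi)\le1+2S$. The DFDM PSD gives equality in (\ref{basic}), so
\[
\Delta(L)=\phi G_L(1)\le\phi\ln L\le U .
\]
By Claim \ref{gclaim}(iii), $G_L(1+g(U))\le1$. Since $G_L(s)\ge\ln(L/s)-1$ and $S\ge100$, we obtain
\[
g(U)\ge(1+S)e^{-2}-1\ge S/8 .
\]

Now let $y'\in\Y(R)$, $\theta\ge0$ and $m=F_{y'}(w,\theta)$. If $m\le U$, Claim \ref{gclaim}(i) gives $y\le\theta$ on $(0,cm)$. If $m>U$, it gives $\theta\ge g(U)\ge S/8$, so $y\le16\theta\le\theta/c$ everywhere. In both cases $F_y(w,\theta/c)\ge cm$. The claim follows from (\ref{flat}).

\section*{Appendix B: Proof of Theorem \ref{selective}}
All gains are constant on each band. Therefore the power of $\bar y$, its rate, and the measure of each sublevel set of $\nu_{\bar y}$ are the $\pi$-weighted averages of the same quantities for $y_0,\dots,y_3$. In particular $\bar y$ is feasible.

Put $A=2\Lambda+7$. Fix an ordered victim, a PSD $y\in\Y(R)$ and $t>0$. Let $E=\{f\le w:\nu_y\le t\}$. By Lemma \ref{compare} it suffices to show that
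\begin{equation}\label{goal}
|\{f\le w:\nu_{\bar y}\le At\}|\ge|E|/A .
\end{equation}
We may assume $|E|>0$. The set $J=\{f\le w:\sigma\le t\}$ is a union $I_1\cup\dots\cup I_j$ and contains $E$. On $J$ the function $\tau=(t-\sigma)/b$ is nonnegative and nonincreasing, and $y\le\tau$ on $E$. Define
\[
\ell_i=|\{f\in J:y_i\le A\tau\}|,\qquad i=0,1,2,3 .
\]
If $y_i\le A\tau$ then $\nu_{y_i}\le At$. So the left side of (\ref{goal}) is at least $\sum_i\pi_i\ell_i$. Also $\ell_1\ge\min\{\phi,|J|\}$.

Partition $E$ into three sets, indexed by the PSD that mainly serves each of them:
\[
E_0=\{f\in E:y_0\le Ay\},\quad
E_2=\{f\in E\setminus E_0:n+y\le Ay\},\quad
E_3=E\setminus(E_0\cup E_2).
\]

\emph{The set $E_0$.} Here $y_0\le A\tau$, so $|E_0|\le\ell_0$.

\emph{The set $E_2$.} We show that
\begin{equation}\label{E2}
|E_2|\le\ell_1+(1+\Lambda)\ell_2 .
\end{equation}
Put $m=|E_2|\le|J|$. If $m\le\phi$, then $m\le\ell_1$. Otherwise $\ell_1\ge\phi$. Take $0\le f<(m-\phi)/(1+\Lambda)$ and put $u=\phi+\Lambda f$. Then $f\in J$, $f\le(1-\phi)/\Lambda$ and $u<m-f$.

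The set $E_2\cap[f,1]$ has measure at least $m-f>u$. On this set $n+y\le Ay\le A\tau(f)$, because $\tau$ is nonincreasing. Lemma \ref{mask}(a) gives $uG_L(A\tau(f))\le\Delta(L)$ for all $L$. By (\ref{theta}), $y_2(f)\le\vartheta(u)\le A\tau(f)$. Hence $\ell_2\ge(m-\phi)/(1+\Lambda)$, which proves (\ref{E2}).

\emph{The set $E_3$.} Here $(A-1)y<n$ and $Ay<L_0-n$. Fix $L\ge L_0$ and put $d=1-n/L\in(0,1)$. Then
\[
y\le\frac{L\min\{d,1-d\}}{A-1}\le\frac{2Ld(1-d)}{A-1},
\qquad G_L(n)=-\ln(1-d)-d\ge\frac{d^2}2 .
\]
By convexity of $G_L$,
\[
G_L(n)-G_L(n+y)\le y\Big(\frac1n-\frac1L\Big)=\frac{yd}{L(1-d)}
\le\frac{2d^2}{A-1}\le\frac{4G_L(n)}{A-1}.
\]
Since $1-4/(A-1)=\xi$, we have $G_L(n+y)\ge\xi G_L(n)$ on $E_3$. Lemma \ref{mask}(a) now shows that the vector with entries $\xi|E_3\cap I_k|$ lies in $\Z$. Using $\mu_j\le|J|$ and (\ref{prefix}), we get
\[
\xi|E_3|\le\mu_j\le\min\{\phi,|J|\}+(\mu_j-\phi)^+\le\ell_1+\Lambda\ell_3 .
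\]

Adding the three bounds gives
\[
|E|\le\ell_0+(1+1/\xi)\ell_1+(1+\Lambda)\ell_2+(\Lambda/\xi)\ell_3=(2\Lambda+6)\sum_i\pi_i\ell_i .
\]
This proves (\ref{goal}).

\section*{Appendix C: Proof of Theorem \ref{sharp}}
Fix $0<\varepsilon<1/2$ and $K=\lceil\varepsilon^{-2}\rceil$. Put $w_j=(1-\varepsilon)^{K-j}$ for $0\le j\le K$. We use the $K+1$ bands $I_0=[0,w_0]$ and $I_j=(w_{j-1},w_j]$. Thus $|I_j|=\varepsilon w_j$ for $j\ge1$. Let $B=1/w_j$ on $I_j$, for $0\le j\le K$. For a large parameter $T\ge2/\varepsilon$ set
\[
n=e^{-TB},\qquad S=1,\qquad R=T\Big(\int_0^1B-\varepsilon\Big).
\]
The noise is nondecreasing. We have $R>0$, and the PSD $y\equiv1$ shows that $R<C$.

Define the back-off depth of an admissible $y$ by $d_y=\min\{B,\,T^{-1}\ln^+(1/y)\}$, with $d_y=B$ where $y=0$. Then
\[
T(B-d_y)\le\ln(1+y/n)\le T(B-d_y)+1+y .
\]
So $\int d_y\le\varepsilon$ implies that $y$ is feasible, and feasibility implies $\int d_y\le\varepsilon+2/T\le2\varepsilon<1$. Applying this to PSDs that vanish on an initial interval, and noting that $\int_{I_0}B=1$, gives $\varepsilon w_0\le\phi\le2\varepsilon w_0$. Hence, uniformly in $T$,
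\begin{equation}\label{Lam}
\ln(1/\phi)=1/\varepsilon+\ln(1/\varepsilon)+O(1).
\end{equation}

Let a feasible $y$ have efficiency $c>0$ against the flat ordered victims. For each $1\le j\le K$ we apply Lemma \ref{test} twice, with $w=w_j$ and $a=\sqrt T$.

First take $\theta=e^{-T\varepsilon/w_j}$, and let $y'=\theta$ on $[0,w_j]$ and $y'=1$ elsewhere. Then $\int d_{y'}\le\varepsilon$, so $y'$ is feasible. Since $B\ge1/w_j$ on $[0,w_j]$, the lemma gives a set $X_j\subset[0,w_j]$ with
\[
|X_j|\ge(c-3/\sqrt T)w_j,\qquad d_y+T^{-1/2}\ge\varepsilon/w_j\ \text{ on }X_j .
\]

Next take $\theta=e^{-T/w_0}$, and let $y'=0$ on $I_j$ and $y'=1$ elsewhere. Again $y'$ is feasible. Since $B\le1/w_0$, the lemma gives a set $Y_j\subset[0,w_j]$ with
\[
|Y_j|\ge(c\varepsilon-3/\sqrt T)w_j,\qquad d_y+T^{-1/2}\ge B\ \text{ on }Y_j .
\]

We claim that at every frequency
\begin{equation}\label{cert}
d_y+T^{-1/2}\ \ge\ \sum_{j=1}^K\frac\varepsilon{w_j}\Big(\varepsilon\mathbf 1_{X_j}+(1-\varepsilon)\mathbf 1_{Y_j}\Big).
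\end{equation}
The geometric series gives $\sum_{j\ge i}\varepsilon/w_j\le1/w_i$. On $I_i$ only indices $j\ge i$ contribute, so the right side of (\ref{cert}) never exceeds $B$. This settles the frequencies that lie in some $Y_j$. At any other frequency the right side is either zero or at most $\varepsilon/w_i$, where $i$ is the first index with $f\in X_i$. This proves (\ref{cert}).

Integrating (\ref{cert}) gives
\[
\varepsilon+2/T+T^{-1/2}\ge K\varepsilon\big(c\varepsilon(2-\varepsilon)-3/\sqrt T\big).
\]
Since $K\varepsilon^2\ge1$, we obtain $c\le\varepsilon/(2-\varepsilon)+o(1)$ as $T\to\infty$, uniformly in $y$. Choose $T=T(\varepsilon)$ so large that this forces $1/c\ge2/\varepsilon-2$. By (\ref{Lam}),
\[
2/\varepsilon-2=2\ln(1/\phi)-O(\ln\ln(1/\phi)).
\]
Letting $\varepsilon\to0$ proves the theorem.

\end{document}
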